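# A Sharp Sample Size Threshold for Permuted Granger Causality with Independent Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permuted Granger causality replaces the restricted model with one that receives the covariate history in random order. An optimal predictor can try to undo the shuffle by matching covariate rows to past responses, because the row left over drives the next response. The series length $T$ needed to prevent this is determined for $p$-dimensional models with i.i.d. covariate entries, a fixed entrywise link with sub-Gaussian values, and Gaussian errors. As $p\to\infty$, an all-or-nothing transition occurs at $\log T=\tau^*p$, where $\tau^*>0$ is given by a variational formula. Below the threshold, the shuffled history asymptotically predicts as well as the ordered one. Above it, the shuffled history is asymptotically worthless. The same threshold decides whether the leave-one-out permutation test is consistent for every learner with a fixed predictive gain. The constant $\tau^*$ lies strictly between the exponents for exact and almost exact matching of shuffled data. It is found in closed form for symmetric two-valued links, and for the linear Gaussian model with signal-to-noise ratio at most 2. The Gaussian formula is shown to fail for ratios of at least 5, and the large-ratio asymptotics are obtained.

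## 1 Introduction

A series $\mathbf x_t$ is a Granger cause of $\mathbf y_t$ when removing its history makes $\mathbf y_t$ harder to predict (Granger, 1969). Gade and Rodu (2023) propose shuffling that history instead of removing it. Definition 1 gives their criterion when there are no additional covariates. Here $\mathcal P$ is the optimal predictor, and $\tilde{\mathbf X}_{<t}$ holds the rows of the history $\mathbf X_{<t}$ in uniformly random order.

**Definition 1.** Series $\mathbf x_t$ is a permuted Granger cause of $\mathbf y_t$ if
$$\operatorname{Var}\big[\mathbf y_t-\mathcal P(\mathbf y_t\mid \mathbf Y_{<t},\mathbf X_{<t})\big]<\operatorname{Var}\big[\mathbf y_t-\mathcal P(\mathbf y_t\mid \mathbf Y_{<t},\tilde{\mathbf X}_{<t})\big].$$

Variances are compared through their traces, and a companion definition compares the two conditional laws. Both rest on the premise that a shuffled history is no more useful than a deleted one. For a class of nonlinear models with independent coordinates, this work shows that the premise requires a series exponentially long in the dimension, and it identifies the exponent exactly.

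### 1.1 Permuted Granger Causality

Gade and Rodu estimate both sides of Definition 1 by cross-validated regression on random features. Their Theorem 4 concerns consistency under the alternative, for a fixed data generating law and a fixed test set size. They also expect detection to improve with more sophisticated nonlinear models. Two extensions are therefore natural: a sample size requirement that grows moderately with dimension, and a guarantee for any learner that predicts well. Theorem 3 below shows that, with test sets of size one, these extensions cannot be combined.

Other weaknesses of permutation baselines are known. Hooker et al. (2021) study the distortions caused by dependent covariates, and Burkart and Király (2017) observe that a learner trained on permuted data need not be uninformed. Austin et al. (2024) show that the training mean leaks the held-out label in leave-one-out cross-validation. In the models studied here the covariate entries are independent, and the leak comes from reconstructing the pairing.

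### 1.2 Matching Shuffled Data

Reconstructing a pairing is known as database alignment, or geometric planted matching. With about $e^{\tau p}$ pairs of rows, each having $p$ independent coordinates, two exponents are established. The whole pairing is recoverable up to a two-cycle exponent $\tau_{\rm ex}$, as shown by Cullina et al. (2018) for finite alphabets and Dai et al. (2019) for Gaussian data. All but a vanishing fraction is recoverable up to the mutual information $I(x;y)$ of one coordinate (Shirani et al., 2019). For weakly correlated Gaussian coordinates, Wee et al. (2026) prove that no positive fraction is recoverable past the second exponent.

Definition 1 asks only for the single row that has no partner. Exact alignment with a surplus row (Dai et al., 2023) finds it in the Gaussian model when $\tau<\tau_{\rm ex}$. Results about the fraction of correct pairs do not determine whether it can be found. This problem is shown here to have its own threshold, with
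$$\tau_{\rm ex}<\tau^*<I(x;y).$$
The leftover row can thus be found after exact alignment has failed. It then becomes unpredictable while almost every response can still be matched correctly.

In the Gaussian model with signal-to-noise ratio $s$, Kunisky and Niles-Weed (2021) found that their first moment bound for long augmenting cycles diverges at $\log\{(1+\sqrt{1+s})/2\}$. They conjectured that maximum likelihood makes a positive fraction of errors beyond this point. Theorem 5 shows that their constant is exactly the threshold for the leftover row when $s\le2$, and is strictly too small when $s\ge5$.

Several ideas in the proofs are borrowed. Bhattacharyya bounds on alternating cycles appear in the work above and in Ding et al. (2021). Peres and Sly (2014) hide a deleted point of a perturbed lattice by shifting points along a random path and computing a second moment. Mossel et al. (2023) relate inference thresholds for planted subgraphs to first moments of all substructures. The main new step is Lemma 2, which folds an infinite alternating path into a finite reversible one and makes the lower and upper bounds meet.

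## 2 Methodology

### 2.1 Structure

Let $\mathbf x_t,\mathbf y_t\in\mathbb R^p$ follow the stationary model
$$\mathbf y_t=f(\mathbf x_{t-1})+\sigma\boldsymbol\varepsilon_t,\tag{1}$$
where $f$ acts entrywise. The following conditions are in force throughout.

**Condition 1.** The entries of all the $\mathbf x_t$ are i.i.d. with law $\mu$. The entries of all the $\boldsymbol\varepsilon_t$ are i.i.d. $\mathcal N(0,1)$ and independent of the covariates.

**Condition 2.** The law $\mu$, the measurable function $f$, and $\sigma>0$ do not depend on $p$. Further, $\int f\,d\mu=0$, $v=\int f^2d\mu>0$, and $\int e^{cf^2}d\mu<\infty$ for some $c>0$.

Write $P$ for the law of one coordinate pair $(x,y)=(x,f(x)+\sigma\varepsilon)$, and $P_Y$ for the law of $y$.

The target is $\mathbf y_{T+1}$, given the history at times $1,\dots,T$, where $T\ge2$. The response $\mathbf y_1$ is independent of everything else involved and is dropped. Set $n=T-1$ and relabel
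$$(X_i,Y_i)=(\mathbf x_i,\mathbf y_{i+1})\quad(1\le i\le n),\qquad (X_0,Y_0)=(\mathbf x_T,\mathbf y_{T+1}).$$
These $T$ pairs are i.i.d. The permuted history is $\mathcal D=(Y_1,\dots,Y_n,\tilde X_0,\dots,\tilde X_n)$, where $X_i=\tilde X_{\pi(i)}$ for an independent, unobserved, uniform permutation $\pi$.

The optimal prediction error per coordinate is $\sigma^2$ with the ordered history and $\sigma^2+v$ with the covariates deleted. With the permuted history it is
$$\vartheta_{\rm perm}=\sigma^2+v-p^{-1}\,\mathbb E\big\|\mathbb E[f(X_0)\mid\mathcal D]\big\|^2.\tag{2}$$
Let $d_{\rm perm}$ be the expected total variation distance between the conditional laws of $Y_0$ given the ordered and the permuted histories.

### 2.2 Testing with an Arbitrary Learner

A *learner* is a measurable map from $T-1$ training pairs and one test row to a prediction in $\mathbb R^p$. Let $\pi_1$ be the identity, and let $\pi_2,\dots,\pi_M$ be independent uniform permutations of $\{0,\dots,n\}$. Let $\hat Y_{m,t}$ be the prediction at $X_{\pi_m(t)}$ after training on the pairs $(X_{\pi_m(i)},Y_i)$, $i\ne t$. Define
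$$\hat\vartheta_m=\frac1{Tp}\sum_{t=0}^n\|Y_t-\hat Y_{m,t}\|^2,\qquad \hat Q_M=\frac1M\sum_{m=1}^M\mathbf 1\{\hat\vartheta_m\le\hat\vartheta_1\}.$$
Non-causality is rejected when $\hat Q_M\le\alpha$. This is the decision rule of Gade and Rodu with test sets of size one and a general learner. Model (1) needs no response lags.

## 3 Theory

A competing explanation of $\mathcal D$ gives the row $X_0$ to some response, gives the displaced row to another response, and continues until a different row is left over. The threshold is the smallest sample size exponent at which such a chain looks plausible under both explanations.

A *path* of length $k\in\{1,2,\dots,\infty\}$ is a joint law $\nu$ of real variables $x_0,y_1,x_1,\dots,y_k,x_k$, with no final term if $k=\infty$. Its *edges* are the consecutive pairs
$$U_j=(x_j,y_j),\qquad V_j=(x_{j-1},y_j).$$
For a finite set $S$ of indices, define the Kullback–Leibler divergences
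$$a_\nu(S)=\mathrm{KL}\big(\mathrm{law}(x_0,U_S)\,\|\,\mu\otimes P^{\otimes S}\big),\qquad b_\nu(S)=\mathrm{KL}\big(\mathrm{law}(V_S)\,\|\,P^{\otimes S}\big).$$

**Definition 2.** A path is *$\tau$-admissible* if $a_\nu(S)\le\tau|S|$ and $b_\nu(S)\le\tau|S|$ for every finite $S$. A *bridge* is a finite path whose law is unchanged when its variables are read in reverse order. The threshold is
$$\tau^*=\inf\{\tau:\text{a }\tau\text{-admissible bridge exists}\}.$$

The constraint for $S=\emptyset$ says that $x_0\sim\mu$. Reversal exchanges $V_j$ with $U_{k+1-j}$, so for a bridge the constraints on $a_\nu$ imply those on $b_\nu$.

### 3.1 Asymptotic Properties

Limits in this subsection are taken as $p\to\infty$ with $T=T_p$. All proofs are in the supplement.

#### 3.1.1 Below the Threshold

**Theorem 1.** Under Conditions 1 and 2, suppose $\limsup p^{-1}\log T<\tau^*$. Then some function of $\mathcal D$ equals $X_0$ with probability tending to one, and
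$$\vartheta_{\rm perm}\to\sigma^2,\qquad d_{\rm perm}\to0.$$

The classical Granger gap is $v$ per coordinate at every $T$. Below the threshold, Definition 1 registers a vanishing fraction of it.

#### 3.1.2 Above the Threshold

**Theorem 2.** Under Conditions 1 and 2, suppose $\liminf p^{-1}\log T>\tau^*$. Then
$$\sup_F\ \mathbb E\big\|\mathbb E[F(X_0)\mid\mathcal D]\big\|\to0,\tag{3}$$
where $F$ ranges over maps into any Euclidean space with $\mathbb EF(X_0)=0$ and $\mathbb E\|F(X_0)\|^2\le1$. Moreover,
$$\vartheta_{\rm perm}\to\sigma^2+v,\qquad d_{\rm perm}\to1.$$

#### 3.1.3 Consequences for the Test

**Theorem 3.** Assume Conditions 1 and 2, and fix $M$.

(i) If $\limsup p^{-1}\log T<\tau^*$, there are learners, depending on $(f,\sigma)$, for which $\hat\vartheta_1\to\sigma^2$ in probability and $\hat Q_M=1$ on every dataset.

(ii) If $\liminf p^{-1}\log T>\tau^*$, then $\mathbb P(\hat Q_M=1/M)\to1$ for every sequence of learners such that $\mathbb P(\hat\vartheta_1\le\sigma^2+v-\delta)\to1$ for some $\delta>0$.

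In (i), a learner attains the optimal out-of-sample error and the test never rejects. In (ii), any fixed predictive gain leads to rejection at every level $\alpha\ge1/M$.

### 3.2 Value of the Threshold

Let $\mathsf B$ be the integral operator on $L^2(\mu)$ with the Bhattacharyya kernel
$$B(x,x')=\exp\{-(f(x)-f(x'))^2/(8\sigma^2)\}.$$
Write $\lambda$ for its norm. The two-cycle exponent of Section 1.2 is $\tau_{\rm ex}=-\frac12\log\operatorname{tr}\mathsf B^2$.

**Theorem 4.** Under Conditions 1 and 2,
$$0<\tau_{\rm ex}<-\log\lambda\le\tau^*\le\inf\Big\{I(x;x')+\frac{\mathbb E(f(x)-f(x'))^2}{8\sigma^2}\Big\}<I(x;y),\tag{4}$$
where the infimum is over exchangeable pairs with marginals $\mu$. If $f$ takes only the values $\pm\sqrt v$, then
$$\tau^*=\log\frac{2}{1+e^{-v/(2\sigma^2)}}.$$

The last case includes Gaussian covariates with a sign link. Its threshold is the cutoff rate of the binary-input Gaussian channel (Gallager, 1968).

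**Theorem 5.** Let $\mu=\mathcal N(0,1)$, $f(x)=x$ and $s=\sigma^{-2}$, and put
$$\tau_0=\log\frac{1+\sqrt{1+s}}2 .$$
Then $-\log\lambda=\tau_0$, and:

(i) $\tau^*=\tau_0$ for $0<s\le2$;

(ii) $\tau^*>\tau_0$ for $s\ge5$;

(iii) $\tau^*=\frac12\log(es/4)+o(1)=\tau_0+\frac12+o(1)$ as $s\to\infty$.

At $s=1$, for example, $\tau_{\rm ex}\approx0.173$, $\tau^*\approx0.188$ and $I(x;y)\approx0.347$. In each explicit formula, a stronger causal signal requires a longer series.

## 4 Discussion

For model (1), shuffling and deletion have the same effect on optimal prediction only once $T$ reaches $e^{(\tau^*+o(1))p}$. A consistency theorem for the leave-one-out test that covers all learners with a fixed predictive gain must require that many observations. Any larger exponent suffices.

The learner in Theorem 3(i) rematches its training data, and it is not the random feature regression of Gade and Rodu. No failure of that particular regression is claimed. The result shows that a guarantee at smaller $T$ must use some property of the learner beyond its accuracy.

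Larger test sets offer a remedy. Suppose $\ell$ responses are withheld and the true partners of all training responses are revealed. The remaining $\ell$ rows are still in random order, so the best prediction is the average of $f$ over them. Every learner therefore has expected permuted error at least $\sigma^2+v(1-1/\ell)$. Complete loss of the gap is specific to one-step prediction, as in Definition 1, and to leave-one-out testing.

The behavior at $\log T\sim\tau^*p$, a closed form for the Gaussian threshold when $s>2$, and serially dependent covariates are left open.

# Supplementary Material

## Theory Supplement

### Preliminaries

We use convexity and lower semicontinuity of KL, data processing, and the chain rule
$$\mathrm{KL}(\mathrm{law}(W,W')\|A\otimes A')=\mathrm{KL}(\mathrm{law}(W)\|A)+\mathrm{KL}(\mathrm{law}(W')\|A')+I(W;W').\tag{5}$$
Jensen's inequality gives
$$\mathrm{KL}(\nu\|A)+\mathrm{KL}(\nu\|A')\ge-2\log\int\sqrt{dA\,dA'}.\tag{6}$$

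We also use Sanov's theorem (Dembo and Zeitouni, 1998, Section 6.2). For a law $A$ on a Euclidean space, the sublevel sets of $\mathrm{KL}(\cdot\|A)$ are weakly compact. The empirical law of $p$ independent draws from $A$ lies in a weakly closed set $\mathcal C$ with probability at most $\exp\{-p\inf_{\mathcal C}\mathrm{KL}(\cdot\|A)+o(p)\}$.

For paths of finite length $k$, let $P^U_k$ be the law under which $x_0\sim\mu$ and $U_1,\dots,U_k\sim P$ are independent. Let $P^V_k$ be its reversal. Under both laws the $x_j$ are i.i.d. with law $\mu$, and integrating out the $y_j$ gives
$$\int\sqrt{dP^U_k(\cdot\mid x_0)\,dP^V_k(\cdot\mid x_0)}=(\mathsf B^k1)(x_0).\tag{7}$$

### Proofs

The first lemma bounds the cost of making a path forget its past. Deleting a set $E$ of edges splits the variables into consecutive segments. Let $\nu^E$ be the product of the $\nu$-marginals of these segments. Let $\nu_\eta$ be the mixture of the $\nu^E$ when each edge is deleted independently with probability $\eta$.

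**Lemma 1.** For each $\tau$ there is $C<\infty$ such that every $\tau$-admissible $\nu$ satisfies
$$a_{\nu^E}(S)\le\tau|S|+C\,\#\{j\in S:U_j\in E\},\qquad b_{\nu^E}(S)\le\tau|S|+C\,\#\{j\in S:V_j\in E\}.$$
Hence $\nu_\eta$ is $(\tau+C\eta)$-admissible. It is a bridge if $\nu$ is.

*Proof of Lemma 1.* We treat $a$; the argument for $b$ is the same. Suppose $q$ of the pairs $U_j$, $j\in S$, are deleted edges. In the reference law $\mu\otimes P^{\otimes S}$, replace $P$ by $\mu\otimes P_Y$ on those pairs.

Both laws now factor over segments. By data processing, each segment contributes at most $\tau$ times the number of pairs in $S$ that it meets. The total divergence is at most $\tau(|S|+q)$.

Restoring the reference law adds $\mathbb E\log\frac{d(\mu\otimes P_Y)}{dP}(x_j,y_j)$ for each deleted pair. The density of $P_Y$ is at most $(2\pi\sigma^2)^{-1/2}$, so this term is at most
$$\frac{\mathbb E(y_j-f(x_j))^2}{2\sigma^2}\le\frac{\mathbb Ey_j^2+\mathbb Ef(x_j)^2}{\sigma^2}.$$
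The laws of $x_j$ and $y_j$ have divergence at most $\tau$ from $\mu$ and $P_Y$. The Donsker–Varadhan inequality gives $c\,\mathbb Ef(x_j)^2\le\tau+\log\int e^{cf^2}d\mu$. It bounds $\mathbb Ey_j^2$ in the same way, because $P_Y$ is sub-Gaussian. This proves the stated inequalities. The claims about $\nu_\eta$ follow from convexity and symmetry. ∎

The second lemma shows that infinite paths and bridges give the same threshold. Its proof locates a vertex at which the path can be reflected. The minimization used to find that vertex is patterned on the self-sufficient closure of Hrushovski (1993).

**Lemma 2.** An infinite $\tau$-admissible path exists if and only if $\tau\ge\tau^*$.

*Proof of Lemma 2.* First take a $\tau$-admissible bridge. Both endpoints have law $\mu$, so copies can be joined end to end, each conditionally independent of the earlier ones given the shared endpoint. The result is a bridge.

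By the chain rule and convexity, a copy containing the part $S'$ of $S$ contributes to $a(S)$ at most the divergence of $U_{S'}$ from $P^{\otimes S'}$ conditional on the left endpoint of that copy. This is at most $\tau|S'|$. Thus arbitrarily long $\tau$-admissible bridges exist for each $\tau>\tau^*$.

Let the length tend to infinity and $\tau\downarrow\tau^*$. The laws of each initial segment lie in a compact KL sublevel set. A diagonal subsequence, lower semicontinuity and Kolmogorov extension give an infinite $\tau^*$-admissible path.

Conversely, let $\nu$ be infinite and $\tau$-admissible. Fix $\eta\in(0,1)$, put $\tau'=\tau+C\eta$ and $\tau''=\tau'+\eta$, and work under $\nu_\eta$. Define
$$g(S)=\tau''|S|-b(S)\ge\eta|S|.$$
For disjoint sets, (5) gives
$$g(S\cup S')=g(S)+g(S')-I(V_S;V_{S'}).\tag{8}$$
For a large integer $m$, let $R$ minimize $g$ among the subsets of $\{1,\dots,m\}$ that contain $m$. Since $\eta|R|\le g(R)\le g(\{m\})\le\tau''$, we have $|R|\le N:=\tau''/\eta$.

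We claim that $1\notin R$ when $m$ is large. Otherwise $R$ splits into a nonempty lower part $R_1$ and an upper part $R_2\ni m$, separated by at least $L=(m-1)/N$ edges.

Given that one of these separating edges is deleted, $V_{R_1}$ and $V_{R_2}$ are independent and have their unconditional laws. Given that none is deleted, they have the same marginal laws, and Lemma 1 bounds their joint divergence from $P^{\otimes R}$ by $\tau'N$. By (5), this also bounds their mutual information on that event. Convexity now yields
$$I(V_{R_1};V_{R_2})\le(1-\eta)^L\tau'N<\eta$$
for large $m$. Then (8) gives $g(R)>g(R_2)$, which contradicts minimality.

Hence $h=\min R-1\ge1$. For $S\subseteq\{1,\dots,h\}$, minimality and (8) give $I(V_S;V_R)\le g(S)$. Since $x_h$ is a coordinate of $V_{h+1}$,
$$b(S)+I(V_S;x_h)\le\tau''|S|.\tag{9}$$

Take two copies of $(x_0,y_1,\dots,x_h)$ that share $x_h$ and are conditionally independent given it. Follow the first copy forward and the second, marked by primes, backward. This is a bridge of length $2h$ whose $U$-edges are $U_1,\dots,U_h,V'_h,\dots,V'_1$. For $S,S'\subseteq\{1,\dots,h\}$, the divergence of $(x_0,U_S,V'_{S'})$ from its reference law is
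$$a(S)+b(S')+I\big((x_0,U_S);V'_{S'}\big)\le a(S)+b(S')+I(x_h;V_{S'})\le\tau''(|S|+|S'|),$$
by data processing and (9). Thus $\tau^*\le\tau+(C+1)\eta$, and we let $\eta\to0$. ∎

The proof of Theorem 1 compares the true pairing with a posterior draw. If their leftover rows differ, the chain between those rows produces an admissible path in the limit.

*Proof of Theorem 1.* Choose $\tau$ with $\limsup p^{-1}\log T<\tau<\tau^*$. For $q\ge0$, let $\mathcal K_q$ be the compact set of laws with divergence at most $q\tau$ from $\mu\otimes P^{\otimes q}$.

Call a sample *$(q,\delta)$-typical* if, for all $0\le q'\le q$ and all distinct $i_1,\dots,i_{q'}\ge1$, the empirical law over the $p$ coordinates of $(X_0,X_{i_1},Y_{i_1},\dots,X_{i_{q'}},Y_{i_{q'}})$ is within Prokhorov distance $\delta$ of $\mathcal K_{q'}$.

On the closed set of laws at distance at least $\delta$ from $\mathcal K_{q'}$, the infimum of KL strictly exceeds $q'\tau$, because sublevel sets are compact. Sanov's theorem and a union bound over at most $n^{q'}$ tuples show that the sample is $(q,\delta)$-typical with probability tending to one. The same then holds for some sequences $q_p\to\infty$ and $\delta_p\to0$.

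Given $\mathcal D$, draw $\pi'$ independently from the posterior law of $\pi$, and set $X'_i=\tilde X_{\pi'(i)}$. The sample with rows $X_i'$ and responses $Y_1,\dots,Y_n$ has the same law as the original. We claim that
$$\mathbb P\{\pi'(0)\ne\pi(0)\}\to0.\tag{10}$$

If not, then for infinitely many $p$ there is an outcome in which both samples are $(q_p,\delta_p)$-typical and $\pi'(0)\neq\pi(0)$. Fix such outcomes. Let $(i_0=0,i_1,\dots,i_k)$ be the cycle of $(\pi')^{-1}\circ\pi$ through $0$, so that $k\ge1$ and
$$X'_{i_j}=X_{i_{j-1}}\quad(1\le j\le k),\qquad X'_0=X_{i_k}.\tag{11}$$
Let $\nu_p$ be the empirical law over coordinates of $(X_0,Y_{i_1},X_{i_1},\dots,Y_{i_k},X_{i_k})$. Its $U$-edges are distinct pairs of the first sample, and its $V$-edges are distinct pairs of the second. Its endpoints are the two leftover rows.

Pass to a subsequence on which $k$ is constant or tends to infinity. By typicality and compactness, every initial segment of $\nu_p$ converges along a further subsequence. Call the limiting path $\nu$.

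If $k$ is constant, both $\nu$ and its reversal satisfy $a(S)\le\tau|S|$ for all $S$. Their average is then a $\tau$-admissible bridge. If $k\to\infty$, the first sample gives the constraints on $a$ and the second gives those on $b$, so Lemma 2 applies. In either case $\tau^*\le\tau$, a contradiction. This proves (10).

Let $w_j=\mathbb P\{\pi(0)=j\mid\mathcal D\}$. The posterior mode is correct with probability $\mathbb E\max_jw_j\ge\mathbb E\sum_jw_j^2$, which tends to one by (10). Next,
$$\vartheta_{\rm perm}-\sigma^2=(2p)^{-1}\mathbb E\|f(X_0)-f(X'_0)\|^2\to0$$
by (10), Cauchy–Schwarz, and $p^{-2}\mathbb E\|f(X_0)\|^4\le\int f^4d\mu$. Finally, the law of $Y_0$ given $\mathcal D$ is the posterior mixture of $\mathcal N(f(X_0'),\sigma^2\mathbf I)$. Therefore $d_{\rm perm}\le\mathbb P(X_0'\ne X_0)\to0$. ∎

The proof of Theorem 2 approximates $F(X_0)$ by an average over chains. Reversal symmetry forces the posterior mean of that average to be zero.

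*Proof of Theorem 2.* Choose $\tau^*<\tau<\tau'<\liminf p^{-1}\log n$. Apply Lemma 1 to a nearly optimal bridge, with $\eta>0$ small enough that the resulting bridge $\nu$ is $\tau$-admissible. Let $k$ be its length. Neither $k$ nor $\eta$ depends on $p$.

The endpoints of $\nu$ are independent whenever the first edge is deleted. Hence the operator $\mathsf K\phi(x_0)=\mathbb E_\nu[\phi(x_k)\mid x_0]$ has norm at most $1-\eta$ on mean-zero functions. It fixes constants and preserves means. Splitting each factor $L^2(\mu)$ into constants and mean-zero functions gives the same bound for $\mathsf K^{\otimes p}$.

Given $F$, define componentwise
$$\Phi=(\mathrm{Id}-\mathsf K^{\otimes p})^{-1}F,\qquad H=\Phi(\text{first row})-\Phi(\text{last row}).$$
Here $H$ is a function of a chain of $2k+1$ rows, and it changes sign under reversal. Under $\nu^{\otimes p}$, its conditional mean given the first row is $F$, and $\mathbb E\|H\|^2\le4/\eta^2$.

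Let $\Lambda$ be the density of $\nu^{\otimes p}$ with respect to $(P_k^U)^{\otimes p}$. For a tuple $\mathbf i=(i_1,\dots,i_k)$ of distinct indices in $\{1,\dots,n\}$, a subscript $\mathbf i$ denotes evaluation at $(X_0,Y_{i_1},X_{i_1},\dots,Y_{i_k},X_{i_k})$. Let $Z$ be the average of $\Lambda_{\mathbf i}H_{\mathbf i}$ over all such tuples.

*Step 1: $\mathbb E[Z\mid\mathcal D]=0$.* Let $G$ be a bounded function of $\mathcal D$. After averaging over the independent shuffle, we may take $G$ to be symmetric in the covariate rows.

Weighting by $\Lambda_{\mathbf i}$ gives a law $\mathbb Q_{\mathbf i}$ under which the chain along $\mathbf i$ has law $\nu^{\otimes p}$ and the other pairs are unchanged. Since $\nu$ is a bridge, the rematching (11) carries $\mathbb Q_{\mathbf i}$ to $\mathbb Q_{\mathbf i^r}$, where $\mathbf i^r$ is the reversed tuple. It preserves $G$ and reverses the chain. Thus
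$$\mathbb E[G\Lambda_{\mathbf i^r}H_{\mathbf i^r}]=-\mathbb E[G\Lambda_{\mathbf i}H_{\mathbf i}],$$
and summing over $\mathbf i$ gives $\mathbb E[GZ]=0$.

*Step 2: $\mathbb E\|Z-F(X_0)\|\to0$, uniformly in $F$.* Let $\Lambda^S$ be the marginal density of the first row and the $U$-edges in $S$. Under $\nu^{\otimes p}$, the law of large numbers gives $p^{-1}\log\Lambda^S\to a_\nu(S)\le\tau|S|$. For $W>0$, the event
$$\mathcal G=\{\|H\|\le W\}\cap\{\Lambda^S\le e^{p\tau'|S|}\text{ for all }S\ne\emptyset\}$$
therefore satisfies $\nu^{\otimes p}(\mathcal G^c)\le4/(\eta W)^2+o(1)$.

Put $\bar H=H\mathbf 1_{\mathcal G}$. Define $\bar Z$ as $Z$ with $\bar H$ in place of $H$, and let $\bar F=\mathbb E[\bar Z\mid X_0]$. By Cauchy–Schwarz,
$$\mathbb E\|Z-\bar Z\|+\mathbb E\|F(X_0)-\bar F\|\le\frac4\eta\,\nu^{\otimes p}(\mathcal G^c)^{1/2}.\tag{12}$$

Terms of $\bar Z$ from disjoint tuples are independent given $X_0$. Suppose $\mathbf i$ and $\mathbf j$ share $q\ge1$ indices, at positions $S$ in $\mathbf i$ and $S'$ in $\mathbf j$. Conditioning on $X_0$ and the shared pairs gives
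$$\mathbb E\big[(\Lambda\mathbf 1_{\mathcal G})_{\mathbf i}(\Lambda\mathbf 1_{\mathcal G})_{\mathbf j}\big]\le\mathbb E\big[\Lambda^S_{\mathbf i}\,\mathbf 1\{\Lambda^S_{\mathbf i}\le e^{p\tau'q}\}\,\Lambda^{S'}_{\mathbf j}\big]\le e^{p\tau'q}.$$
Such pairs of tuples form a fraction at most $C_kn^{-q}$ of all pairs. Consequently,
$$\mathbb E\|\bar Z-\bar F\|^2\le C_kW^2\sum_{q=1}^k\big(e^{p\tau'}/n\big)^q\to0.$$
Combine this with (12), letting $p\to\infty$ and then $W\to\infty$. None of the bounds depends on $F$. Steps 1 and 2 prove (3).

*Step 3: prediction.* Let $\Gamma=p^{-1}\mathbb E[f(X_0)f(X_0)^\top\mid\mathcal D]$. The matrix $p^{-1}f(X_0)f(X_0)^\top$ has bounded second moment in Frobenius norm, and its mean has norm $v/\sqrt p$. Applying (3) to its centered version gives
$$\mathbb E\|\Gamma\|_{\rm F}\to0.\tag{13}$$
Since $p^{-1}\|\mathbb E[f(X_0)\mid\mathcal D]\|^2\le\|\Gamma\|_{\rm F}$, equation (2) gives $\vartheta_{\rm perm}\to\sigma^2+v$.

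For an independent posterior draw $X_0'$,
$$\mathbb E\big[p^{-2}\langle f(X_0),f(X_0')\rangle^2\mid\mathcal D\big]=\|\Gamma\|_{\rm F}^2\to0$$
in probability. The half-space $\{y:\langle y,f(X_0)\rangle>pv/2\}$ therefore has mass tending to zero under the permuted conditional law. By the law of large numbers, its mass under $\mathcal N(f(X_0),\sigma^2\mathbf I)$ tends to one. Hence $d_{\rm perm}\to1$. ∎

Theorem 3 follows because each leave-one-out fold presents the learner with a copy of $\mathcal D$.

*Proof of Theorem 3.* (i) Let the learner pool its $T$ covariate rows as $\tilde X_0,\dots,\tilde X_n$ and return
$$\frac{\sum_\pi w(\pi)f(\tilde X_{\pi(0)})}{\sum_\pi w(\pi)},\qquad w(\pi)=\exp\Big\{-\frac1{2\sigma^2}\sum_{i=1}^n\|Y_i-f(\tilde X_{\pi(i)})\|^2\Big\},$$
where $Y_1,\dots,Y_n$ denote its training responses. This is the posterior mean in (2). It does not depend on the order of the rows, so all $\hat\vartheta_m$ coincide and $\hat Q_M=1$. For every $t$, Theorem 1 gives
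$$p^{-1}\mathbb E\|\hat Y_{1,t}-f(X_t)\|^2=\vartheta_{\rm perm}-\sigma^2\to0.$$
Thus $\hat\vartheta_1\to\sigma^2$ in probability.

(ii) Fix $m\ge2$, and let $u_t$ be a unit vector parallel to $\hat Y_{m,t}$, with a fixed choice if the prediction is zero. Then
$$\|Y_t-\hat Y_{m,t}\|^2\ge\|Y_t\|^2-\langle Y_t,u_t\rangle^2.$$
The vector $u_t$ is a function of the shuffled rows and the responses other than $Y_t$. Hence
$$p^{-1}\mathbb E\langle Y_t,u_t\rangle^2\le\mathbb E\|\Gamma\|_{\rm F}+\sigma^2/p.$$
By (13) and Markov's inequality, $\hat\vartheta_m\ge\sigma^2+v-o_{\mathbb P}(1)$. A union bound over $m=2,\dots,M$ finishes the proof. ∎

The proof of Theorem 4 uses the full set of edges for the lower bound, and bridges of length one for the upper bound.

*Proof of Theorem 4.* Since $f$ is not constant, $\operatorname{tr}\mathsf B^2=\iint B^2\,d\mu\,d\mu<1$. The Gaussian kernel is strictly positive definite, so $\mathsf B$ has rank at least two and $\lambda^2<\operatorname{tr}\mathsf B^2$. This gives the first two inequalities in (4).

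A $\tau$-admissible bridge of length $k$ has $\mathrm{KL}(\nu\|P^V_k)=\mathrm{KL}(\nu\|P^U_k)\le k\tau$. By (6) and (7),
$$k\tau\ge-\log\langle1,\mathsf B^k1\rangle\ge-k\log\lambda.$$

Now take a bridge of length one with $x_0\sim\mu$, and write $N_{01}=\mathcal N\big(\tfrac12(f(x_0)+f(x_1)),\sigma^2\big)$. Averaging its equal divergences from $P_1^U$ and $P_1^V$ gives
$$a(\{1\})=I(x_0;x_1)+\frac{\mathbb E(f(x_0)-f(x_1))^2}{8\sigma^2}+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(y_1\mid x_0,x_1)\,\|\,N_{01}\big).\tag{14}$$
Any exchangeable pair can be completed to a bridge by drawing $y_1$ from $N_{01}$. This proves the upper bound on $\tau^*$.

For the last inequality, draw $y_1\sim P_Y$, and then draw $x_0$ and $x_1$ independently from the conditional law of $x$ given $y=y_1$. Then $a(\{1\})=I(x;y)<\infty$. The density of $y_1$ given $(x_0,x_1)$ is proportional to the squared density of $N_{01}$ divided by the density of $P_Y$. This conditional law equals $N_{01}$ only if $P_Y=N_{01}$, which is impossible because their variances differ. The last term of (14) is thus positive, and the inequality is strict.

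If $f=\pm\sqrt v$, the two values are equally likely. Then $\mathsf B1$ is the constant $(1+e^{-v/(2\sigma^2)})/2$, which equals $\lambda$ by the Schur test. The pair with density $B/\lambda$ relative to $\mu\otimes\mu$ has marginals $\mu$, and it gives the value $-\log\lambda$ in the infimum. The two bounds on $\tau^*$ coincide. ∎

The proof of Theorem 5 identifies the cheapest edge law, whose marginals have smaller variance than $\mu$. The question is whether a path that starts from $\mu$ can afford to reach that law.

*Proof of Theorem 5.* Put $\kappa=\sqrt{1+s}$ and $\beta=s/4$. A Gaussian integral gives, for $u\ge0$,
$$\mathsf B\,e^{-ux^2/2}=(1+u+\beta)^{-1/2}e^{-u^+x^2/2},\qquad u^+=\frac{\beta(1+u)}{1+u+\beta}.\tag{15}$$
The fixed point $u=(\kappa-1)/2$ yields a positive eigenfunction with eigenvalue $2/(1+\kappa)$. The Schur test gives $-\log\lambda=\tau_0$, so $\tau^*\ge\tau_0$.

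For (i) and (ii), rescale $y$ so that $P$ is standard bivariate normal with correlation $\rho=\sqrt{1-\kappa^{-2}}$. Write the path variables in order as $z_0,z_1,\dots$. Let $e_i$ be the law of $(z_{i-1},z_i)$, and set
$$D_i=\mathrm{KL}(e_i\|P),\qquad I_i=I(z_{i-1};z_i),\qquad I_0=0.$$

Let $m_*=\mathcal N(0,1/\kappa)$, and let $e_*$ be the Gaussian law with marginals $m_*$ and correlation $r=\sqrt{(\kappa-1)/(\kappa+1)}$. Comparing precision matrices and normalizing constants gives the density identity
$$e_*(z,z')^2=e^{\tau_0}P(z,z')\,m_*(z)\,m_*(z').$$
With $d_i=\mathrm{KL}(\mathrm{law}(z_i)\|m_*)$, it follows for Gaussian edges that
$$\Delta_i:=D_i+I_i-\tau_0=2\,\mathrm{KL}(e_i\|e_*)-d_{i-1}-d_i\ge|d_{i-1}-d_i|.\tag{16}$$
The inequality is data processing. An edge with law $e_*$ has $I_i=-\frac12\log(1-r^2)=\tau_0/2$, and hence $D_i=\tau_0/2$.

Define
$$\psi(\kappa)=\frac{\log\{\kappa(\kappa+1)/2\}}{\kappa-1}.$$
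This function decreases on $(1,\infty)$, because its numerator is concave and vanishes at $1$.

(i) Take the centered Gaussian Markov chain with $\operatorname{Var}z_0=1$, $\operatorname{Var}z_i=1/\kappa$ for $i\ge1$, and all consecutive correlations equal to $r$. Then $I_i=\tau_0/2$ for $i\ge1$, and $D_i=\tau_0/2$ for $i\ge2$. By (5) and the Markov property,
$$a(S)\le\sum_{j\in S}(D_{2j}+I_{2j-1}),\qquad b(S)\le\sum_{j\in S}(D_{2j-1}+I_{2j-2}).$$
The path is therefore $\tau_0$-admissible provided $D_1\le\tau_0$. Using $\rho r=(\kappa-1)/\kappa$,
$$2D_1=(\kappa-1)\{1+(\sqrt\kappa-1)^2\}-\log\kappa+\tau_0.$$
The requirement is thus $1+(\sqrt\kappa-1)^2\le\psi(\kappa)$. The left side increases in $\kappa$. At $\kappa=\sqrt3$ it is below $1.11$, while $\psi(\sqrt3)>1.17$. The requirement holds for all $s\le2$, and Lemma 2 gives $\tau^*\le\tau_0$.

(ii) Suppose $\tau^*=\tau_0$. Lemma 2 supplies an infinite $\tau_0$-admissible path, and its second moments are finite. Replace it by the centered Gaussian path with the same second moments. This cannot increase any divergence from a centered Gaussian reference law, so the new path is also $\tau_0$-admissible.

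By (5) and data processing,
$$a(\{1,\dots,j\})\ge\sum_{i=1}^j(D_{2i}+I_{2i-1}),\qquad b(\{1,\dots,j\})\ge\sum_{i=1}^j(D_{2i-1}+I_{2i-2}).$$
Adding the first bound at $j=\lfloor m/2\rfloor$ to the second at $j=\lceil m/2\rceil$ gives
$$\sum_{i<m}\Delta_i+D_m\le\tau_0\qquad\text{for all }m\ge1.\tag{17}$$
Hence $\Delta_m\to0$, and the covariance matrices of the $e_m$ stay in a compact set of positive definite matrices.

By (16), $\Delta_i$ is the sum of the two conditional divergences of $e_i$ from $e_*$. Every limit point of $(e_m)$ therefore shares both conditional laws with $e_*$. These determine the precision matrix, so $e_m\to e_*$. Thus $d_m\to0$ and $D_m\to\tau_0/2$.

Equations (16) and (17) now give $d_0\le\tau_0/2$. Since $z_0\sim\mathcal N(0,1)$, we have $d_0=\frac12(\kappa-1-\log\kappa)$, and so $\psi(\kappa)\ge1$. But $\psi(\sqrt6)<0.995$, which forces $s<5$.

(iii) In (4), take a Gaussian pair with correlation $1-2/s$, where $s>2$. This gives
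$$\tau^*\le-\tfrac12\log\{(4/s)(1-1/s)\}+\tfrac12=\tfrac12\log(e\beta)+o(1).$$

For the lower bound, restrict an infinite $\tau^*$-admissible path to $(x_0,y_1,\dots,x_j)$. Its divergence from $P^U_j$ is at most $j\tau^*$. Its divergence from $P^V_j$ is at most $b(\{1,\dots,j+1\})\le(j+1)\tau^*$. All three laws have $x_0\sim\mu$, so we may apply (6) conditionally on $x_0$. With (7) and (15),
$$(2j+1)\tau^*\ge-2\int\log(\mathsf B^j1)\,d\mu=u_j+\sum_{i=0}^{j-1}\log(1+u_i+\beta),$$
where $u_0=0$ and $u_{i+1}=u_i^+$.

The recursion gives $u_i\le i$ and $u_{i+1}\ge1+u_i-(i+1)^2/\beta$. Therefore $u_j\ge j-j^3/\beta$, and
$$\tau^*\ge\frac j{2j+1}\Big(1+\log\beta-\frac{j^2}\beta\Big).$$
Taking $j=\lfloor\beta^{1/4}\rfloor$ yields $\tau^*\ge\frac12\log(e\beta)-o(1)$. Finally, $\tau_0=\frac12\log\beta+o(1)$, which gives the second form of the limit. ∎
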